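\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\Reg}{\mathcal{R}}

\begin{document}

\title{A Gram--Schmidt Proof of the Regret Bound for Randomized Neural Networks with Forward Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incremental Online Learning (IOL) of Randomized Neural Networks (Randomized NN) updates the output weights batch by batch, with ridge regularization (-R) or forward regularization (-F). The main theorem of Wang, Hu, Li, Al-Ali and Suganthan gives -F a logarithmic regret bound four times smaller than the bound for -R. We prove this bound, with the same constants, from one observation: deleting the newest batch from a regression residual leaves a residual for the older data. The observation is applied once to the features and once to the labels. Beyond it, the proof uses Gram--Schmidt orthogonalization, Pythagoras' theorem, the Cauchy--Schwarz inequality and $1-x\leqslant\ln(1/x)$. It needs no matrix inverse, determinant, eigenvalue or general regret lemma, and it also covers -R. The published statement contains a sharper intermediate inequality as well. We show that this inequality is false for every network, and that in general no term tending to infinity with the horizon can be subtracted from the logarithmic bound.
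\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{nline} learning requires a model to answer each batch of a stream before the labels of that batch arrive. Its quality is measured by regret, the extra loss relative to an offline expert that sees the whole stream. Randomized NN suit this setting because their hidden weights are frozen, so that training is least squares on fixed features. Wang \emph{et al.} \cite{wang} developed IOL for the ensemble deep random vector functional link network (edRVFL). Their main result, Theorem~5 of \cite{wang}, bounds the regret of a sub-learner with -F by
\[
\tfrac12Y_m^2\,b\,d\,\ln\bigl(1+TbD_m^2/\lambda\bigr).
\]
Here $T$ is the number of batches, $b$ the batch size, $d$ the number of features and $\lambda$ the penalty, while $D_m$ and $Y_m$ bound the features and the labels.

The -F learner is the batch form of the Vovk--Azoury--Warmuth (VAW) forecaster \cite{vovk,aw}, for which this bound is known \cite{fs,hihat}. The shortest proofs known to us work with the regularized Gram matrix and meet three \textit{challenges}. (1) \emph{Isolating the regret of one round.} The regret is reduced to quadratic forms in the inverse Gram matrix, by Bregman divergences, by a formula for updating the inverse, or by a general regret theorem with dual norms. (2) \emph{Summing over time.} Each quadratic form is compared with a ratio of determinants. For single samples this takes a rank-one determinant identity, and for batches a further eigenvalue argument. (3) \emph{Returning to the data.} The final determinant is bounded by Hadamard's inequality, or by the arithmetic--geometric mean inequality for its eigenvalues.

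We work with the columns of the data matrix and treat the labels as one more column. For each column we follow a single number, its squared distance to the span of the columns before it. The three challenges then reduce to the following. (1) \emph{Labels.} Deleting the newest batch from the learner's residual and applying Pythagoras' theorem isolates the regret of the round. (2) \emph{Features.} Deleting the same rows from the Gram--Schmidt vectors makes these regrets telescope. (3) \emph{End points.} The distance from a column to a subspace is at most the length of the column. This paper makes three contributions.
\begin{enumerate}
\item The logarithmic bound for -F receives a short, self-contained proof in Euclidean geometry. Batches take no more work than single samples, and the predictions need not be bounded.
\item The same proof gives the bound for -R, and with it the factor of four between the two guarantees.
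\item The intermediate inequality in Theorem~5 of \cite{wang} is refuted, so that part of the statement cannot be proved. The counterexample also shows that the logarithmic bound is tight up to an additive term independent of $T$.
\end{enumerate}

Sections II and III review earlier work and fix the setting. Section IV states the results, Section V works out a small example, and Section VI concludes. Complete proofs are in the Supplemental Materials, where Part A is the proof of the main theorem.

\section{Related Work}

\textbf{Randomized NN.} The RVFL network trains only the weights of its output layer \cite{pao}. The edRVFL stacks random layers and attaches a linear sub-learner to each \cite{shi}. IOL with -R/-F was set up for this model in \cite{wang}, and an adjustable forward penalty was studied in \cite{wang2}.

\textbf{Online regret.} The forward forecaster was obtained from the aggregating algorithm by Vovk \cite{vovk}, from Bregman divergences by Azoury and Warmuth \cite{aw}, and from a last-step minimax problem by Forster \cite{forster}. Proofs by direct computation appear in \cite[Thm.~11.8]{cbl}, \cite{gaillard} and \cite[App.~C.1]{dbh}. Short derivations from the general theorems for mirror descent and follow-the-regularized-leader (FTRL) appear in \cite{occ} and \cite[Sec.~7.11]{orabona}. The results closest to ours are those of Foster and Simchowitz \cite[App.~D.3]{fs} and Hihat \emph{et al.} \cite[Sec.~3.3]{hihat}, who allow a matrix of features in each round. The latter already implies the logarithmic bound of \cite{wang}, so our contribution to that bound is its proof. Lower bounds of order $d\ln T$ are classical for single samples \cite{vovk,gaillard}. Our counterexample is an explicit version for edRVFL-F.

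Two ingredients are borrowed from this literature. Comparing the loss of a round with the increase of the offline optimum is the standard FTRL argument \cite{mcmahan}, and our treatment of the labels is a geometric form of it. Viewing -R and -F as one rule with two guesses for the unseen label follows \cite{aw,jc}.

\textbf{Elliptical potentials.} Challenges (2) and (3) make up the elliptical potential lemma, whose determinant proof \cite[Ch.~11]{cbl} remains in use in recent analyses \cite{pai}. Carpentier, Vernade and Abbasi-Yadkori \cite{cva} replace the determinant by $d$ scalar potentials, the eigenvalues, and control them with the inequalities of Weyl and von Neumann. Our $d$ potentials are Gram--Schmidt residual energies. Each is the value of a least-squares problem, so it can be controlled by exhibiting one competitor. Time updates of such energies are well known in adaptive filtering \cite{ling}. We are not aware of an earlier proof of the VAW bound based on them.

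\section{Preliminary}

Consider an arbitrary stream of batches $X_t\in\mathbb{R}^{b\times k}$ with labels $Y_t\in\mathbb{R}^b$, $1\leqslant t\leqslant T$. As in the analysis of \cite{wang}, there is one output per sample. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry.

\subsection{The edRVFL network}
With $N$ nodes per layer, fixed weights $W_l$ and entrywise activations $g_l$, the hidden features are $H_{1,t}=g_1(X_tW_1)$ and $H_{l,t}=g_l([H_{l-1,t}|X_t]W_l)$ for $l>1$. We fix a layer $l$ and omit it from the notation. Its sub-learner sees
\[
D_t=[H_{l,t}|X_t]\in\mathbb{R}^{b\times d},\qquad d=N+k,
\]
and has loss $L_t(\beta)=\frac12\|D_t\beta-Y_t\|^2$. Put $L_{1..t}=L_1+\dots+L_t$. The penalty in force, written $\lambda_ls$ in \cite{wang}, is denoted by $\lambda>0$.

\subsection{IOL with -R/-F}
The weights used to predict batch $t$ are
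\begin{align*}
\beta_t^r&=\arg\min_\beta\ \tfrac\lambda2\|\beta-\beta_0\|^2+L_{1..t-1}(\beta),\\
\beta_t^f&=\arg\min_\beta\ \tfrac\lambda2\|\beta\|^2+L_{1..t-1}(\beta)+\tfrac12\|D_t\beta\|^2 .
\end{align*}
As in Theorems~4 and~5 of \cite{wang}, the initial weight $\beta_0$ is arbitrary for -R and zero for -F. With $A_t=\lambda I+\sum_{\tau=1}^tD_\tau^\top D_\tau$, the normal equations are
\begin{align}
A_{t-1}\beta_t^r&=\lambda\beta_0+\sum\nolimits_{\tau<t}D_\tau^\top Y_\tau,\label{eq:R}\\
A_t\beta_t^f&=\sum\nolimits_{\tau<t}D_\tau^\top Y_\tau.\label{eq:F}
\end{align}
Subtracting these equations at consecutive times gives exactly the recursive updates of \cite{wang}.

\subsection{Regret bounds of IOL}
For either learner, the cumulative regret is
\[
\Reg_T=\sum_{t=1}^TL_t(\beta_t)-\min_\beta\Bigl(\tfrac\lambda2\|\beta-\beta_0\|^2+L_{1..T}(\beta)\Bigr).
\]
Following \cite{wang}, let $D_m=\max_t\|D_t\|_\infty$ and $Y_m=\max_t\{\|Y_t\|_\infty,\|D_t\beta_t\|_\infty\}$. With $a=bD_m^2/\lambda$, Theorem~5 of \cite{wang} is the chain
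\begin{align}
\Reg_T^f&\leqslant\tfrac12Y_m^2bd\Bigl[\ln(1+aT)-\ln\Bigl(1+\frac{a(T-1)}{1+2a}\Bigr)\Bigr]\label{eq:mid}\\
&\leqslant\tfrac12Y_m^2bd\,\ln(1+aT),\label{eq:outer}
\end{align}
together with the conclusion that the bound for -F is at most a quarter of the bound for -R. The step from \eqref{eq:mid} to \eqref{eq:outer} only drops a nonnegative term. We prove that $\Reg_T^f$ is at most \eqref{eq:outer}, and that \eqref{eq:mid} fails.

\section{Methodology}
We first introduce the quantities tracked in the proof. The upper bounds follow, then the lower bound, and finally some consequences.

\subsection{Stacked streams and residual energies}
\begin{definition}\label{def}
\textbf{Residual energies.} For $0\leqslant t\leqslant T$, stack the penalty and the first $t$ batches:
\[
Z_t=\begin{bmatrix}\sqrt\lambda\,I\\D_1\\\vdots\\D_t\end{bmatrix},\qquad
y_t=\begin{bmatrix}\sqrt\lambda\,\beta_0\\Y_1\\\vdots\\Y_t\end{bmatrix}.
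\]
Let $\rho_{i,t}$ be the squared distance from column $i$ of $Z_t$ to the span of columns $1,\dots,i-1$. Let $m_t$ be the squared distance from $y_t$ to the span of all $d$ columns.
\end{definition}

The top block makes the columns linearly independent, so $\rho_{i,t}>0$. Since $\|y_t-Z_t\beta\|^2=\lambda\|\beta-\beta_0\|^2+2L_{1..t}(\beta)$, the cost of the offline expert is $m_T/2$. Let $E_i\leqslant TbD_m^2$ be the sum of the squares of feature $i$ over all samples. Column $i$ of $Z_T$ has squared length $\lambda+E_i$, and hence
\begin{equation}\label{eq:ends}
m_0=0,\qquad\rho_{i,0}=\lambda,\qquad\rho_{i,T}\leqslant\lambda+E_i .
\end{equation}

\subsection{Regret analysis of batch IOL with -R/-F}
The two upper bounds hold for arbitrary matrices $D_t$, whether or not a network produced them.

\begin{theorem}\label{thm:F}
Let $B=\max_t\|Y_t\|$. On every batch stream, the learner with -F satisfies
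\[
\Reg_T^f\leqslant\frac{B^2}2\sum_{i=1}^d\ln\Bigl(1+\frac{E_i}\lambda\Bigr)\leqslant\frac12Y_m^2bd\,\ln(1+aT).
\]
\end{theorem}
\noindent\textbf{Proof.} Given in Supplemental Materials A. In each round, the learner's loss beyond the increase of $m_t/2$ is paid for by the increases of the $\ln\rho_{i,t}$.

\begin{theorem}\label{thm:R}
On every batch stream and for every $\beta_0$, the learner with -R satisfies
\[
\Reg_T^r\leqslant2Y_m^2bd\,\ln(1+aT).
\]
\end{theorem}
\noindent\textbf{Proof.} Given in Supplemental Materials B. The label $Y_t$ is replaced by the prediction error, whose entries can be twice as large.

The constant $B$ depends only on the labels, so $B^2\leqslant bY_m^2$ for the $Y_m$ of either learner. On a common stream, the first bound of Theorem~\ref{thm:F} is therefore at most a quarter of the bound of Theorem~\ref{thm:R}.

It remains to examine \eqref{eq:mid}. Its bracket equals
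\begin{equation}\label{eq:bounded}
\ln\frac{(1+2a)(1+aT)}{1+a+aT}\leqslant\ln(1+2a),
\end{equation}
so \eqref{eq:mid} would bound the regret independently of $T$.

\begin{theorem}\label{thm:low}
Fix an edRVFL, a layer, $b$ and $\lambda$. Suppose that the layer maps $p\geqslant1$ given inputs to linearly independent feature vectors. Then there is $\kappa>0$ such that, for every positive multiple $T$ of $2p$, some stream of length $T$ on exactly these inputs has $Y_m=1$ and
\[
\Reg_T^f\geqslant\frac{bp}2\ln\Bigl(1+\frac{T}{p(\kappa+2)}\Bigr).
\]
\end{theorem}
\noindent\textbf{Proof.} Given in Supplemental Materials C. Each input is repeated with labels of alternating sign.

\subsection{Corollaries and remarks on the regret bounds}
\begin{corollary}\label{cor:false}
Inequality \eqref{eq:mid} is false for every edRVFL, layer, batch size and penalty. Indeed, the input is part of the feature vector, so Theorem~\ref{thm:low} applies with $p=1$ to any nonzero input. The regret then tends to infinity while $Y_m$ and $a$ stay fixed, which is incompatible with \eqref{eq:mid} by \eqref{eq:bounded}.
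\end{corollary}

\begin{corollary}
If the feature vectors of the layer span $\mathbb{R}^d$, then Theorem~\ref{thm:low} applies with $p=d$. On its streams, both the regret and \eqref{eq:outer} equal $\frac12bd\ln T+O(1)$. Hence no quantity tending to infinity with $T$ can be subtracted from \eqref{eq:outer}. An example is the first layer of a ReLU network whose weight vectors are nonzero and pairwise non-parallel. There each hidden unit has a kink along its own hyperplane, so the $d$ features are linearly independent functions.
\end{corollary}

\begin{corollary}
The proof of the first inequality of Theorem~\ref{thm:F} does not use that the batches have equal size. For $n$ samples arriving in batches of size at most $b_m$, it gives
\[
\Reg_T^f\leqslant\tfrac12Y_m^2b_md\,\ln(1+nD_m^2/\lambda).
\]
\end{corollary}

\begin{rem}
Avoiding determinants costs no sharpness. Gram--Schmidt factors $Z_T=QR$ with $R_{ii}^2=\rho_{i,T}$, so $\prod_i\rho_{i,T}=\det A_T$. Inequality \eqref{eq:sum} in the proof is thus the classical bound $\Reg_T^f\leqslant\frac12B^2\ln\det(A_T/\lambda)$, and \eqref{eq:ends} does the work of Hadamard's inequality. The saving comes from handling the factors $\rho_{i,t}$ separately, by the same argument that handles $m_t$.
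\end{rem}

\begin{rem}
The derivation in \cite[Suppl.~E]{wang} reduces the regret to a difference of two nonnegative sums. It bounds both from above and subtracts the bounds, which is the origin of \eqref{eq:mid}. It also estimates the first sum through an upper bound on the least eigenvalue of $A_t$, where a lower bound would be needed. The expression \eqref{eq:mid} is reused in Corollaries~1--4 of \cite{wang} and should be replaced there by \eqref{eq:outer}.
\end{rem}

\section{Numerical Example}
The failure of \eqref{eq:mid} can be checked by hand. Take $N=k=b=\lambda=1$, ReLU activation and $W_1=1$. Feed the input $1$ in every round, with labels $1,-1,1,-1,\dots$. Then $D_t=(1,1)$, $d=2$ and $D_m=Y_m=a=1$. By \eqref{eq:F}, the prediction is $0$ for odd $t$ and $\pi_t=2/(2t+1)$ for even $t$. For even $T$ the offline expert is $\beta=0$, so $\Reg_T^f$ is the sum of $\pi_t+\pi_t^2/2$ over even $t\leqslant T$. Table~\ref{tab} shows that \eqref{eq:mid} is violated at $T=8$.

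\begin{table}[!htbp]
\centering
\caption{Regret and the two expressions, to three decimals}
\label{tab}
\begin{tabular}{lccccc}
\toprule
$T$&2&4&6&8&10\\
\midrule
$\Reg_T^f$&0.480&0.727&0.893&\textbf{1.017}&\textbf{1.117}\\
\eqref{eq:mid}: $\ln\frac{3(T+1)}{T+2}$&0.811&0.916&0.965&0.993&1.012\\
\eqref{eq:outer}: $\ln(T+1)$&1.099&1.609&1.946&2.197&2.398\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
This paper revisited the regret of IOL for Randomized NN on batch streams. (1) The logarithmic bound for -F was proved by deleting the newest batch from $d+1$ residuals, one for each feature and one for the labels. (2) The same argument gave the bound for -R and explained the factor of four. (3) The sharper intermediate bound stated in \cite{wang} was shown to be false, and the logarithmic bound to be tight up to an additive term independent of the horizon.

\section*{Supplemental Materials}
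\setcounter{subsection}{0}

\subsection{Theorem 1}
\noindent\textbf{\textit{Theorem 1.}} With $B=\max_t\|Y_t\|$,
\[
\Reg_T^f\leqslant\frac{B^2}2\sum_{i=1}^d\ln\Bigl(1+\frac{E_i}\lambda\Bigr)\leqslant\frac12Y_m^2bd\,\ln(1+aT).
\]

\noindent\textbf{\textit{Proof.}} Use Definition~\ref{def} with $\beta_0=0$ and fix $t\geqslant1$. Split each vector $v\in\mathbb{R}^{d+tb}$ as $(v',v'')$, where $v''$ holds the rows of batch $t$.

\emph{Features.} Let $q_1,\dots,q_d$ be the Gram--Schmidt orthonormalization of the columns of $Z_t$. Then $\sqrt{\rho_{i,t}}\,q_i$ is column $i$ of $Z_t$ minus a combination of earlier columns. After deleting batch $t$, the vector $\sqrt{\rho_{i,t}}\,q_i'$ has the same form for $Z_{t-1}$. Thus $\rho_{i,t}\|q_i'\|^2\geqslant\rho_{i,t-1}$, and
\begin{equation}\label{eq:feat}
\|q_i''\|^2=1-\|q_i'\|^2\leqslant1-\frac{\rho_{i,t-1}}{\rho_{i,t}}\leqslant\ln\frac{\rho_{i,t}}{\rho_{i,t-1}}.
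\end{equation}

\emph{Labels.} Let $e=y_t-Z_t\beta_t^f$. Deleting batch $t$ leaves $e'=y_{t-1}-Z_{t-1}\beta_t^f$, so
\begin{equation}\label{eq:lab}
\|e\|^2=\|e'\|^2+\|e''\|^2\geqslant m_{t-1}+2L_t(\beta_t^f).
\end{equation}
Since $Z_t^\top Z_t=A_t$, equation \eqref{eq:F} says that $Z_t^\top e=D_t^\top Y_t$. That is, $\langle e,v\rangle=\langle Y_t,v''\rangle$ for every column $v$ of $Z_t$, and by linearity for every $v=q_i$. The vectors $e$ and $y_t$ are equally far from the span of the columns. By Pythagoras and Cauchy--Schwarz,
\begin{equation}\label{eq:pyth}
\|e\|^2=m_t+\sum_{i=1}^d\langle Y_t,q_i''\rangle^2\leqslant m_t+B^2\sum_{i=1}^d\|q_i''\|^2 .
\end{equation}

\emph{Summation.} Together, \eqref{eq:feat}--\eqref{eq:pyth} give
\[
2L_t(\beta_t^f)\leqslant m_t-m_{t-1}+B^2\sum_{i=1}^d\ln\frac{\rho_{i,t}}{\rho_{i,t-1}}.
\]
Sum over $t$ and use $m_0=0$ and $\rho_{i,0}=\lambda$:
\begin{equation}\label{eq:sum}
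2\Reg_T^f=2\sum_{t=1}^TL_t(\beta_t^f)-m_T\leqslant B^2\sum_{i=1}^d\ln\frac{\rho_{i,T}}\lambda .
\end{equation}
Finally, $\rho_{i,T}\leqslant\lambda+E_i\leqslant\lambda(1+aT)$ and $B^2\leqslant bY_m^2$.\hfill$\blacksquare$

\subsection{Theorem 2}
\noindent\textbf{\textit{Theorem 2.}} For every $\beta_0$, $\Reg_T^r\leqslant2Y_m^2bd\,\ln(1+aT)$.

\smallskip
\noindent\textbf{\textit{Proof.}} Use Definition~\ref{def} with the given $\beta_0$, and put $e=y_t-Z_t\beta_t^r$. Inequality \eqref{eq:feat} is unchanged, and \eqref{eq:lab} holds with $\beta_t^r$ in place of $\beta_t^f$. Equation \eqref{eq:R} says that $Z_{t-1}^\top e'=0$, whence $Z_t^\top e=D_t^\top e''$. The entries of $e''=Y_t-D_t\beta_t^r$ are at most $2Y_m$ in absolute value. So \eqref{eq:pyth} holds with $e''$ in place of $Y_t$ and $4bY_m^2$ in place of $B^2$. The same summation gives the claim.\hfill$\blacksquare$

\subsection{Theorem 3}
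\noindent\textbf{\textit{Theorem 3.}} Suppose that $p$ inputs have linearly independent feature vectors $z_1,\dots,z_p\in\mathbb{R}^d$. There is $\kappa>0$ such that, for every $T=2np$ with $n\geqslant1$, some stream on these inputs has $Y_m=1$ and
\[
\Reg_T^f\geqslant\frac{bp}2\ln\Bigl(1+\frac{2n}{\kappa+2}\Bigr).
\]

\noindent\textbf{\textit{Proof.}} Let $w_i\neq0$ be the component of $z_i$ orthogonal to $z_1,\dots,z_{i-1}$, and put $\kappa=\max_i\lambda/(b\|w_i\|^2)$. The stream has $p$ phases of $2n$ batches each. In batch $j$ of phase $i$, all $b$ feature rows equal $z_i^\top$ and all labels equal $(-1)^{j-1}$. Let $t$ be the time of this batch and write $\beta=\beta_t^f$.

Consecutive batches cancel in pairs on the right side of \eqref{eq:F}. For odd $j$ this gives $\beta=0$, and the loss is $b/2$. For even $j$ it gives $A_t\beta=bz_i$. In that case the common prediction $\pi=z_i^\top\beta$ satisfies
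\[
b\pi=\beta^\top A_t\beta\geqslant jb\pi^2,
\]
so $0\leqslant\pi\leqslant1/j$. In particular, $Y_m=1$.

Still for even $j$, the choice of $w_i$ gives $w_i^\top A_t\beta=b\|w_i\|^2$ and $w_i^\top A_tw_i=\lambda\|w_i\|^2+jb\|w_i\|^4$. By Cauchy--Schwarz for the inner product defined by $A_t$,
\[
b^2\|w_i\|^4\leqslant\bigl(\lambda\|w_i\|^2+jb\|w_i\|^4\bigr)\,b\pi ,
\]
and therefore $\pi\geqslant1/(\kappa+j)$. The labels are $-1$, so the loss is $\frac b2(1+\pi)^2\geqslant\frac b2+\frac b{\kappa+j}$.

The offline expert costs at most $bT/2$, the cost of the zero weight. Hence
\begin{align*}
\Reg_T^f&\geqslant bp\sum_{h=1}^n\frac1{\kappa+2h}\geqslant bp\int_1^{n+1}\frac{dx}{\kappa+2x}\\
&=\frac{bp}2\ln\Bigl(1+\frac{2n}{\kappa+2}\Bigr).\tag*{$\blacksquare$}
\end{align*}

\end{document}
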